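# Kernel Three-Pass Regression Filter with Nonlinear Loadings: Optimal Forecasts without Relevant Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We forecast one time series from many predictors that depend on latent factors in an unknown nonlinear way. Jat and Padha proved that their kernel three-pass regression filter has error $O_p(T^{-1/2}+M^{-1/2})$. Their theorem requires the $M$ kernel features and the target to be linear in finitely many factors, and it requires proxies that span exactly the relevant ones. For stationary mixing data we remove the linearity, the bound on the number of irrelevant factors, and the proxy assumption. A filter with Fourier-weighted automatic proxies has out-of-sample error $O_p(T^{-s/(2s+d)}+M^{-1/2})$, where $s$ is the smoothness and $d$ counts only the relevant factors. This rate cannot be improved, and it is attained in polynomial time without knowing $s$ or $d$. In the linear model the same forecast has the parametric rate. A change of estimator is necessary: in a smooth one-factor model, the original filter with a Gaussian kernel is slower than every power of $T$, whatever its bandwidth and proxies.

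## 1 Introduction

Large economic panels are usually compressed into a few factors before they are used for prediction. Regression on principal components approaches the infeasible best forecast at the rate $T^{-1/2}+N^{-1/2}$ (Stock and Watson, 2002; Bai and Ng, 2006). Principal components ignore the target, however, and so they retain factors that have no bearing on it.

The three-pass regression filter (3PRF) of Kelly and Pruitt (2015) uses proxies to discard such factors. Padha and Lee (2025) extend it to weak factors. Barigozzi, Delfino and Marcellino (2026) give a distribution theory for matrix-valued panels. These models are linear. Jat and Padha (2024) apply the filter to $M$ kernel features and prove, in their Theorem 3, that its fitted values have error $O_p(T^{-1/2}+M^{-1/2})$. Their features must obey a finite linear factor model. Gaussian kernel features, which their applications use, have infinitely many factors even when the predictors have one.

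Other work allows a nonlinear link between factors and target while keeping the loadings linear (Fan, Xue and Yao, 2017). In that setting, with independent observations, Bing, He and Wang (2025) obtain minimax rates for kernel ridge regression on all the factors. Fan and Gu (2024) adapt to low-dimensional structure, up to logarithms, by least squares over neural networks. Shen and Xiu estimate nonlinear loadings on finitely many factors with autoencoders. Singer, Krivobokova and Munk (2017) analyze kernel partial least squares under a source condition. Wu and Maggioni (2026) study a different nonlinear reduction, by projection onto a manifold.

We allow the loadings and the link to be unknown smooth functions, and the irrelevant factors to be infinite in number. The main step is a construction of proxies from the target. These proxies never load on an irrelevant factor, and finitely many of them capture everything the target depends on, for every link. The resulting forecast has the optimal rate for a regression on the $d$ relevant factors alone, plus the unavoidable term $M^{-1/2}$. To our knowledge, no earlier result gives this rate under nonlinear loadings. We also prove that no choice of proxies or bandwidth lets the original Gaussian kernel filter reach it.

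The construction borrows from independent component analysis. Yeredor (2000) separates sources using the Hessian of the log characteristic function. Vempala and Xiao (2011) study independent relevant and irrelevant subspaces, and enlarge a basis by means of mixed moments. Theirs is the closest antecedent of our recursion. Zhu and Zeng (2006) use Fourier weights for supervised dimension reduction.

Section 2 describes the factor structure of kernels. Section 3 gives the estimator and assumptions, Section 4 the results, and Section 5 concludes. Proofs are in the appendix.

### Definitions and notations

We observe predictors $x_t\in\mathbb R^N$ and a target $y_t$ for $t\le T$, and forecast $y_{T+h}$ for a fixed $h\ge1$. Both $N$ and $M$ depend on $T$, with $M\to\infty$. Put $\delta=\min\{\sqrt M,\sqrt T\}$. The demeaning matrix is $\mathbf J$, and $\Pi_U$ is the orthogonal projection onto $U$. A function is $C^s$ if its derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$.

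For a function $\psi$ of one observation, $P\psi$ is its mean under a fresh independent observation, with the sample held fixed. Its average over the block of $n$ dates under discussion is $P_n\psi$. We write $\|\psi\|_P^2=P\|\psi\|^2$ and $\|\psi\|_n^2=P_n\|\psi\|^2$.

## 2 Kernel Method

Let $\mathcal K(x,\tilde x)=\langle\varphi(x),\varphi(\tilde x)\rangle$, where $\varphi$ takes values in a separable Hilbert space. The filter sees the predictors only through $\mathcal K$, so we place the factor structure on the kernel:
$$\mathcal K(x,\tilde x)=\langle\mu(f),\mu(\tilde f)\rangle+\langle g,\tilde g\rangle+r. \tag{2.1}$$
Here $f$ holds the relevant factors, $\mu$ is an unknown loading map, and $g$ holds the irrelevant factors. For two independent observations we require $\mathbb Er^2=O(1/M)$. Three examples show what this covers.

*Linear factors in the features.* Jat and Padha assume $\varphi(x)=\Phi F+\varepsilon\in\mathbb R^M$, with $F=(f',g')'$ and $\Phi'\Phi/M=I+O(M^{-1/2})$. Their Assumption 3 bounds the eigenvalues of $\mathbb E\varepsilon\varepsilon'$. Take $\Phi$ nonrandom and divide the inner product by $M$. Then (2.1) holds with $\mu(f)=f$ and
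$$r=F'(\Phi'\Phi/M-I)\tilde F+(F'\Phi'\tilde\varepsilon+\varepsilon'\Phi\tilde F+\varepsilon'\tilde\varepsilon)/M .$$
Each term has mean square $O(1/M)$.

*Nonseparable panels.* Suppose the predictors are independent given the latent state and fall into finitely many unknown groups with fixed shares. Within a group they share a conditional law, which depends either on $f$ alone or on the irrelevant state alone. Take $\mathcal K(x,\tilde x)=N^{-1}\sum_i\kappa(x_i,\tilde x_i)$ for a bounded kernel $\kappa$. Its conditional variance is $O(1/N)$. Hence (2.1) holds with $M=N$, where $\mu(f)$ and $g$ stack the weighted conditional means of the features. Volatility factors, $x_{it}=f_te_{it}$, are an instance.

*The Gaussian kernel.* Let $\mathcal K_\sigma(x,\tilde x)=\exp(-\|x-\tilde x\|^2/2\sigma^2)$ with $\sigma^2=N$. Let $x=\Phi f+e$, with $\Phi'\Phi=NI$ and independent standard normal noise. Then $\|x-\tilde x\|^2/N=\|f-\tilde f\|^2+2$, up to an error of mean square $O(1/N)$. So (2.1) holds with $M=N$, $g=0$ and
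$$\mu(f)=e^{-(1+\|f\|^2)/2}\big(f^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}.$$
When $f$ has a density, these infinitely many coordinates are linearly independent. With this kernel all factors must be counted in $f$, because separate blocks of factors enter multiplicatively.

## 3 The Estimator

Throughout, $R$ is a constant that does not depend on $T$.

**Assumption 1** (Data generating process). The process $W_t=(x_t,f_t,g_t,y_{t+h})$ is strictly stationary, $f_t\in\mathbb R^d$, and
$$y_{t+h}=m(f_t)+\eta_{t+h}.$$
The vector $S_t=(\mu(f_t),g_t)$ lies in a real separable Hilbert space $\mathcal H=\mathcal H_f\oplus\mathcal H_g$. For independent observations, the remainder $r(W,\tilde W)=\mathcal K(x,\tilde x)-\langle S,\tilde S\rangle$ satisfies $\mathbb Er^2\le R/M$. The maps $\mu,m$ and the law of the process $(f_t,g_t)$ do not depend on $T$.

Let $n=\lfloor T/8\rfloor$ and $B_j=\{2jn+1,\dots,(2j+1)n\}$ for $j=0,1,2,3$. We call the observations in $B_0$ *landmarks*. A polynomial in $L$ variables is *admissible* if its degree is at most $L$ and its coefficients lie in $[-L,L]$. Table 1 defines a fit $\hat m_{LD}$ for all integers $1\le L\le\log n$ and $0\le D\le\log_2n$.

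**Table 1: The filter**

| Pass | Description |
|---|---|
| 1 and 2 | For $l\le L$, compute the factor $\hat F_l(x)=n^{-1}\sum_{t\in B_1}\mathcal K(x,x_t)z_{lt}$ from the proxy $z_l$. |
| 3, if $D=0$ | On $B_2$, fit $y_{t+h}$ by least squares over admissible affine functions of $\hat F(x_t)$. |
| 3, if $D\ge1$ | Clip the coordinates of $\hat F$ to the cube $Q_0=[-L,L]^L$, which has depth $0$. Recursively split a cube of depth $j<D$ into $2^L$ equal cubes if it holds at least $n^{j/D}$ observations of $B_2$. In each leaf, fit $y_{t+h}$ on $B_2$ by least squares over admissible polynomials. |

The forecast is $\hat y_{T+h}=\hat m_{\hat L\hat D}(x_T)$, where $(\hat L,\hat D)$ minimizes
$$\sum_{t\in B_3}\{y_{t+h}-\hat m_{LD}(x_t)\}^2+(L+D)^4. \tag{3.1}$$
For demeaned proxies, the first row of Table 1 is the closed form of Jat and Padha without its leading $L\times L$ matrix. The partition follows the idea of Birman and Solomyak (1967).

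To build the proxies, fix a list of triples $(c_l,p_l,\omega_l)$, $l\ge1$. Here $c_l$ is a rational sequence supported on $\{1,\dots,l\}$, the index $p_l$ lies in $\{0,\dots,l-1\}$, and $\omega_l\in\{1,i\}$. Every combination of a finitely supported rational sequence, an index $p\ge0$ and $\omega\in\{1,i\}$ must occur. For example, at stage $j$ list all triples with $p<j$, support in $\{1,\dots,j\}$, and numerators and denominators bounded by $j$.

**Table 2: Fourier proxies, computed on $B_1$ for $l=1,2,\dots$**

| Step | Description |
|---|---|
| 1 | Set $\hat u_t=y_{t+h}$ if $p_l=0$, and $\hat u_t=\hat F_{p_l}(x_t)$ otherwise. |
| 2 | Set $\hat w_t=\exp\{i\sum_jc_{lj}\mathcal K(x_j,x_t)\}$. |
| 3 | Set $z_{lt}=\operatorname{Re}\{\omega_l\hat w_t(\hat u_tP_n[\hat w]-P_n[\hat u\hat w])\}$ and compute $\hat F_l$. |

Each proxy has mean zero on $B_1$. The triples with $c_l=0$ generate the partial least squares directions, as the automatic proxies of Kelly and Pruitt do. Nonzero frequencies detect dependence that covariances miss.

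Each fit solves at most $n$ box-constrained least squares problems in at most $4^L\le n^{1.4}$ unknowns. Given the kernel matrix, the forecast therefore takes time polynomial in $T$. It does not use $s$ or $d$.

**Assumption 2** (Moments). $\mathbb E\mathcal K(x_t,x_t)^2+\mathbb E\|S_t\|^4+\mathbb Em(f_t)^4\le R$. Also $\mathbb E_t\eta_{t+h}=0$ and $\mathbb E_t\eta_{t+h}^2\le R$, where $\mathbb E_t$ conditions on all $x,f,g,y$ dated $t$ or earlier.

**Assumption 3** (Dependence). The maximal correlation and absolute regularity coefficients of $(W_t)$ satisfy $\sum_j\rho_{\rm mix}(j)\le R$ and $\beta_{\rm mix}(n)\to0$.

Thus $\mathbb E_Ty_{T+h}=m(f_T)$ is the infeasible best forecast.

**Assumption 4** (Relevant factors). $f_t$ lies in a compact set $\mathcal F$. For some $s>1$, the maps $\mu$ and $m$ are $C^s$ on a neighborhood of $\mathcal F$. On $\mathcal F$, the map $\mu$ is one-to-one and its derivative has rank $d$.

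This is the nonlinear counterpart of loadings with full rank. The factors need not have a density.

**Assumption 5** (Irrelevant factors). $f_t$ and $g_t$ are independent at each date $t$.

Jat and Padha take $f_t$ and $g_t$ to be uncorrelated. Theorems 3(c) and 4 need only uncorrelatedness of $\mu(f_t)$ and $g_t$. Nothing here corresponds to their assumption on proxies or to their requirement of distinct factor variances.

## 4 Theoretical Results

We first identify what the factors estimate. For $a\in\mathcal H$ and a scalar function $u$ of an observation, put $w=e^{i\langle a,S\rangle}$ and
$$\Gamma(a,u)=P[Suw]\,P[w]-P[Sw]\,P[uw].$$
Define recursively $v_l=\operatorname{Re}\{\omega_l\Gamma(a_l,u_l)\}$. Here $a_l=\sum_jc_{lj}S_j$, while $u_l=m(f)$ if $p_l=0$ and $u_l=\langle v_{p_l},S\rangle$ otherwise. The vectors $v_1,\dots,v_L$ depend on the sample only through $S_1,\dots,S_L$.

Call a closed subspace $U\subset\mathcal H$ *separating* if $\Pi_US$ and $S-\Pi_US$ are independent and $m(f)$ is almost surely a function of $\Pi_US$.

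**Theorem 1.** Under Assumptions 1–3, for each fixed $l$,
$$\|\hat F_l(x)-\langle v_l,S\rangle\|_P=O_p(\delta^{-1}).$$
Under Assumptions 1–5, the closed span $V$ of $v_1,v_2,\dots$ is almost surely the smallest separating subspace. In particular $V\subset\mathcal H_f$.

So each factor is estimated at the parametric rate, and its limit is free of $g$. Although $V$ may have infinite dimension, finitely many factors carry the whole signal.

**Theorem 2.** Under Assumptions 1–5, for almost every landmark sequence there are $q<\infty$ and a compactly supported $C^s$ function $G$ on $\mathbb R^q$ such that
$$m(f)=G(\langle v_1,S\rangle,\dots,\langle v_q,S\rangle)\quad\text{almost surely.}$$
If $\dim\mathcal H_f<\infty$ and $m(f)$ is a polynomial in $\mu(f)$, then $G$ can instead be taken to be a polynomial.

Our main result follows.

**Theorem 3.**

(a) Under Assumptions 1–5,
$$\hat y_{T+h}-\mathbb E_Ty_{T+h}=O_p\big(T^{-s/(2s+d)}+M^{-1/2}\big).$$

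(b) If in addition $\dim\mathcal H_f<\infty$ and $m(f)$ is a polynomial in $\mu(f)$, the error is $O_p(\delta^{-1})$.

(c) The error is also $O_p(\delta^{-1})$ under Assumptions 1–3 alone, provided that $\dim\mathcal H_f<\infty$, that $\mu(f_t)$ and $g_t$ are uncorrelated, and that $m(f)=\beta_0+\langle\beta,\mu(f)\rangle$.

**Remark 1.** Part (c) covers the linear model of Jat and Padha. It gives their rate out of sample, without proxies, and with any number of irrelevant factors. Part (b) keeps that rate for polynomial links of unknown degree. Our sampling conditions are not implied by theirs: we use stationarity, mixing and a conditional variance bound, where they assume bounds on various normalized sums.

The constants in Theorem 3 depend on the model, and the required number of proxies can be large. A search over proxies gives uniformity in the link and dispenses with independence, at the cost of quasi-polynomial time. Let $\mathbf K$ be the kernel matrix of $B_1$. Let $\mathbf U_L$ hold $L$ leading eigenvectors of $\mathbf{JKJ}/n$, scaled so that $\mathbf U_L'\mathbf U_L=nI$. Run Table 1 with every proxy matrix $\mathbf J\mathbf U_L\mathbf C$, where $\mathbf C$ is $L\times L$ with entries in $[-L,L]\cap n^{-1}\mathbb Z$. Keep the fit with the smallest squared error on $B_3$.

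**Theorem 4.** Let Assumptions 1–4 hold, and let $\mu(f_t)$ and $g_t$ be uncorrelated. Suppose that $\mathbb E_te^{\lambda\eta_{t+h}}\le e^{R\lambda^2}$ for all real $\lambda$, and that $T\beta_{\rm mix}(\lceil\log^2T\rceil)\to0$. Then this forecast has error $O_p(T^{-s/(2s+d)}+M^{-1/2})$, uniformly over links $m$ in a ball of $C^s$.

These rates are optimal even for fixed models.

**Theorem 5.** Fix $d$, $s>1$, a sequence $M\to\infty$ and any forecasting rule. If $\epsilon_T=o(T^{-s/(2s+d)}+M^{-1/2})$, there is a model satisfying Assumptions 1–5 in which the rule's error is not $O_p(\epsilon_T)$. If $\epsilon_T=o(\delta^{-1})$, the model can be chosen with $\mu$ and $m$ affine.

Finally, we show that the original filter cannot attain the rate. Let $h=1$ and
$$x_{it}=f_t+e_{it},\qquad f_t=\cos\vartheta_t,\qquad m(\cos\vartheta)=\sum_{j\ge1}8^{-j^2}\cos(8^j\vartheta). \tag{4.1}$$
The $\vartheta_t$ are uniform on $[0,\pi]$, the $e_{it}$ and $\eta_t$ are standard normal, and all are independent.

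**Theorem 6.** In model (4.1), let $N/\log T\to\infty$. Let $\hat y^{JP}_{T+1}$ be the forecast of Jat and Padha with kernel $\mathcal K_\sigma$, fitted on the dates $t<T$. The bandwidth, the proxies and their number may depend arbitrarily on $(x_t,f_t,y_{t+1})_{t<T}$. Then
$$\liminf_{T\to\infty}\Pr\Big(|\hat y^{JP}_{T+1}-\mathbb E_Ty_{T+1}|\ge e^{-(\log\log T)^2}\Big)\ge\frac14 .$$
The filter of Section 3, with kernel $\mathcal K_{\sqrt N}$, has error $O_p(T^{-1/2+\epsilon}+N^{-1/2})$ for every $\epsilon>0$.

**Remark 2.** This does not contradict the theorem of Jat and Padha, whose assumptions fail in (4.1). High-dimensional noise acts on a Gaussian kernel matrix like a ridge penalty (El Karoui, 2010). We show that it confines the forecast to within $1/T$ of a polynomial of degree $O(\log T)$ in the factor. Related obstructions are known for a fixed bandwidth (Smale and Zhou, 2003) and for predictors of large effective dimension (Donhauser, Wu and Yang, 2021). Here the signal is one strong factor and the bandwidth is free.

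## 5 Conclusion

With Fourier-weighted proxies and a piecewise polynomial third pass, the kernel 3PRF removes irrelevant factors under nonlinear loadings. Its error has the best possible order in both $T$ and $M$, and it loses nothing in rate when the model is linear. These results are asymptotic, and we have not studied finite-sample performance.

## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Barigozzi, M., Delfino, D. and Marcellino, M. (2026). Matrix mixed-frequency three-pass regression filter. arXiv:2612.45531.

Bing, X., He, X. and Wang, C. (2025). Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. arXiv:2505.20022.

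Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.

Donhauser, K., Wu, M. and Yang, F. (2021). How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

Dubins, L. and Savage, L. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci.* 53.

El Karoui, N. (2010). On information plus noise kernel random matrices. *Ann. Statist.* 38.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *JASA* 119.

Fan, J., Xue, L. and Yao, J. (2017). Sufficient forecasting using factor models. *J. Econometrics* 201.

Jat, R. and Padha, D. (2024). Kernel three pass regression filter. arXiv:2405.07292.

Kelly, B. and Pruitt, S. (2015). The three-pass regression filter. *J. Econometrics* 186.

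Padha, D. and Lee, T.-H. (2025). Forecasting using supervised factors and idiosyncratic elements. UC Riverside working paper.

Shen, Z. and Xiu, D. Deep autoencoders for nonlinear factor models: theory and applications. Working paper.

Singer, M., Krivobokova, T. and Munk, A. (2017). Kernel partial least squares for stationary data. arXiv:1706.03559.

Smale, S. and Zhou, D.-X. (2003). Estimating the approximation error in learning theory. *Anal. Appl.* 1.

Stock, J. and Watson, M. (2002). Forecasting using principal components from a large number of predictors. *JASA* 97.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Vempala, S. and Xiao, Y. (2011). Structure from local optima: factoring distributions and learning subspace juntas. arXiv:1108.3329.

Wu, Y. and Maggioni, M. (2026). The manifold-index model. arXiv:2611.20275.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing* 80.

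Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *JASA* 101.

## A Technical Appendix

### A.1 Proofs of Theoretical Results

Constants $C$ do not depend on $T$. The four blocks and $W_T$ are at least $n$ dates apart. Their joint law is therefore within total variation distance $4\beta_{\rm mix}(n)\to0$ of the product of their laws. In proving the upper bounds we may thus treat these five pieces as independent. Each block keeps its own law, so the mixing and martingale properties hold within it, conditionally on the others. We write $A=\mu(f)$.

**Lemma 1.** Let Assumptions 1–3 hold.

1. For Hilbert-valued $\psi$, $\mathbb E\|(P_n-P)\psi\|^2\le C\|\psi\|_P^2/n$. If $\psi$ depends only on $(x,f,g)$, then also $\mathbb E\|P_n[\eta\psi]\|^2\le C\|\psi\|_P^2/n$.
2. On $B_1$, put $\hat F_z(x)=n^{-1}\sum_t\mathcal K(x,x_t)z_t$. Uniformly in $z\in\mathbb R^n$, both $\|\cdot\|_P$ and $\|\cdot\|_n$ of $\hat F_z(x)-\langle P_n[Sz],S\rangle$ are at most $O_p(\delta^{-1})\|z\|_n$.

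*Proof.* For item 1, bound the autocovariance of each coordinate at lag $j$ by $\rho_{\rm mix}(j)$ times its variance, and sum. For the second claim, note that $P[\eta\psi]=0$ and $\|\eta\psi\|_P^2\le R\|\psi\|_P^2$.

In item 2 the difference is $n^{-1}\sum_tr(W,W_t)z_t$. Its square is at most $\|z\|_n^2\,n^{-1}\sum_tr(W,W_t)^2$. Assumption 1 and Markov's inequality settle the norm $\|\cdot\|_P$.

For the other norm let $\Theta=(\varphi(x),S)\otimes(\varphi(x),S)$. Then $r(W,\tilde W)^2=\langle\Theta,\mathcal U\tilde\Theta\rangle$, where the isometry $\mathcal U$ changes the sign of $S$ in both tensor factors. By item 1 and Assumption 2,
$$\mathbb E\,n^{-2}\sum_{t,t'}r(W_t,W_{t'})^2=\mathbb E\langle P_n\Theta,\mathcal UP_n\Theta\rangle\le\langle P\Theta,\mathcal UP\Theta\rangle+\mathbb E\|(P_n-P)\Theta\|^2\le\frac RM+\frac Cn.\qquad\square$$

**Lemma 2.** Let Assumptions 1–4 hold. Fix $L$ and condition on $B_0,B_1$. Let $\check F$ be the clipped factor estimate, let $F:\mathcal F\to Q_0$ be Lipschitz, and put $e=\|\check F(x)-F(f)\|$. Suppose $m(f)=G(F(f))$ almost surely, with $G$ Lipschitz on $Q_0$.

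1. Suppose that on each dyadic cube $Q$ of depth $j$ some admissible polynomial $\pi_Q$ is within $C2^{-js}$ of $G$. For $D=\lceil\log_2n/(2s)\rceil$,
$$\mathbb E\|\hat m_{LD}-m\|_P^2\le C\big(Pe^2+n^{-2s/(2s+d)}\big).$$
2. If $G$ is an admissible polynomial, then $\mathbb E\|\hat m_{L1}-m\|_P^2\le C(Pe^2+1/n)$.

*Proof.* Fix a cube $Q$ of depth $j$, whether or not it is a leaf. Let $1_Q$ indicate $\check F\in Q$, and put $p_Q=P1_Q$ and $\hat p_Q=P_n1_Q$. Cubes with $p_Q=0$ can be ignored. Let $\hat\pi_Q$ be the fit on $Q$ and $\ell_Q=\|(\hat\pi_Q(\check F)-m)1_Q\|_P^2$. By boundedness, $\ell_Q\le Cp_Q$.

Let $\psi$ be the vector of monomials in $\check F$ multiplied by $1_Q$, and let $\Sigma=P\psi\psi'$. Almost surely $\psi$ lies in the range of $\Sigma$, and we take inverses on that range. Put
$$\zeta_Q=\|(P_n-P)\Sigma^{-1/2}\psi\psi'\|+\|P_n[\eta\Sigma^{-1/2}\psi]\|.$$
Since $\|\psi\|\le C$ and $P\|\Sigma^{-1/2}\psi\|^2=\operatorname{rank}\Sigma$, Lemma 1 gives $\mathbb E\zeta_Q^2\le C/n$, uniformly in $Q$.

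Write $\Delta=(\hat\pi_Q-\pi_Q)(\check F)1_Q=\theta'\psi$, so that $\|\theta\|\le C$ and $\|\Delta\|_P=\|\Sigma^{1/2}\theta\|$. The function $b=(m-\pi_Q(\check F))1_Q$ satisfies $|b|\le C(e+2^{-js})1_Q$. Least squares gives $\|\Delta\|_n^2\le2P_n[(b+\eta)\Delta]$, and hence
$$\|\Delta\|_n^2\le4\|b\|_n^2+4P_n[\eta\Delta]. \tag{A.1}$$
Moreover $|P_n[\eta\Delta]|\le\zeta_Q\|\Delta\|_P$ and $\|\Delta\|_P^2\le\|\Delta\|_n^2+C\zeta_Q\|\Delta\|_P$. Therefore
$$\ell_Q\le C\big\{(P+P_n)[e^21_Q]+(p_Q+\hat p_Q)4^{-js}+\zeta_Q^2\big\}. \tag{A.2}$$
In item 2 take $\pi_Q=G$. The middle term disappears, and summing over the $2^L$ leaves proves the claim.

For item 1 let $\tau=n^{1/D}$. Then $4^{s(j-1)}\le\tau^j\le4^{sj}$ for $0\le j\le D$. Define
$$\Xi=\sum_{j<D}\ \sum_{Q\text{ of depth }j}\min\{p_Q\tau^{-j},1/n\}.$$
Call a cube of depth $j<D$ heavy if $np_Q\ge\tau^j/2$, and light otherwise. There are at most $2n\Xi$ heavy cubes.

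Every leaf has $n\hat p_Q\le\tau^j$, and every cube has $p_Q\le2\hat p_Q+(p_Q-\hat p_Q)^2/p_Q$. So on a leaf the middle term of (A.2) is at most $3/n+(p_Q-\hat p_Q)^2/p_Q$, a variable with mean at most $C/n$. The first terms of (A.2) sum over the leaves to at most $(P+P_n)e^2$. Summing the remaining bounds over all children of heavy cubes shows that leaves with a heavy parent have expected total loss at most $C(Pe^2+\Xi)$.

By Lemma 1 and Chebyshev's inequality, a light cube is split with probability at most $Cnp_Q\tau^{-2j}\le C\tau^{-j}$. Its children have total loss at most $Cp_Q$. As $p_Q\tau^{-j}<1/n$ for light cubes, leaves with a light parent contribute at most $C\Xi$ in expectation.

It remains to bound $\Xi$. At most $C2^{jd}$ cubes of depth $j$ come within $2^{-j}$ of $F(\mathcal F)$. The others have total mass at most $P1\{e>2^{-j}\}$. Since $s>1$,
$$\Xi\le C\sum_j\min\{4^{-js},2^{jd}/n\}+C\,P\sum_j4^{-j}1\{e>2^{-j}\}\le C\big(n^{-2s/(2s+d)}+Pe^2\big).\qquad\square$$

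**Lemma 3.** Under Assumptions 1–3, for any deterministic sequence of candidates $(L,D)$,
$$\min\{(\hat y_{T+h}-m(f_T))^2,1\}\le O_p(1)\big\{\|\hat m_{LD}-m\|_P^2+(L+D)^4/n\big\}.$$

*Proof.* Condition on $B_0,B_1,B_2$ and average over $B_3$. For a candidate $k=(L,D)$ put $|k|=L+D$, $\Delta_k=\hat m_k-m$ and $\chi_k=\min\{\Delta_k^2,1\}$. For $b>0$, each of the inequalities
$$2n|P_n[\eta\Delta_k]|\le\tfrac n2\|\Delta_k\|_n^2+b,\qquad nP\chi_k\le2n\|\Delta_k\|_n^2+b \tag{A.3}$$
fails with probability at most $C/b$.

For the first we use the inequality of Dubins and Savage (1965). If $X_t$ are martingale differences with conditional variances $\sigma_t^2$, and $a_1,a_2>0$, then $\Pr(\sum X_t\ge a_1+a_2\sum\sigma_t^2)\le1/(1+a_1a_2)$. Apply it to $\pm\eta_{t+h}\Delta_k(W_t)$ on each residue class modulo $h$, with $a_1=b/(2h)$ and $a_2=1/(4R)$. For the second, $P\chi_k\le2P_n\chi_k+((P-P_n)\chi_k)^2/P\chi_k$, and the last term has mean at most $C/n$ by Lemma 1.

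Take $b=H|k|^3$. Since $\sum_k|k|^{-3}<\infty$, (A.3) holds for all $k$ with probability at least $1-C/H$. Comparing (3.1) at the minimizer $\hat k$ and at $k$ then gives
$$nP\chi_{\hat k}\le6n\|\Delta_k\|_n^2+4H|k|^3+4|k|^4+\big(5H|\hat k|^3-4|\hat k|^4\big).$$
The last bracket is at most $CH^4$. Markov's inequality, applied to $\|\Delta_k\|_n^2$ and to $\chi_{\hat k}(W_T)$, finishes the proof. $\square$

**Lemma 4.** Let Assumption 4 hold, and let $\Pi_q$ be orthogonal projections of finite rank on $\mathcal H_f$ that converge pointwise to the identity. For all large $q$ there is a compactly supported $G_0$ on the range of $\Pi_q$ with $G_0\circ\Pi_q\mu=m$ on $\mathcal F$ and $\|G_0\|_{C^s}\le C\|m\|_{C^s}$. The choice of $q$, the constant $C$ and a compact set containing the support do not depend on $m$.

*Proof.* Consider the secants $(\mu(f)-\mu(\tilde f))/\|f-\tilde f\|$ for distinct $f,\tilde f\in\mathcal F$, together with the derivatives of $\mu$ on $\mathcal F$ in unit directions. This set is compact, because $\mu$ is continuously differentiable, and it omits $0$. The projections converge uniformly on compact sets. Hence for large $q$ the map $\nu=\Pi_q\mu$ is one-to-one on $\mathcal F$ and has a derivative of rank $d$ there.

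At $f_0\in\mathcal F$ choose a linear map $\Lambda$ into $\mathbb R^d$ such that $\Lambda\nu$ has an invertible derivative. By the inverse function theorem, $m\circ(\Lambda\nu)^{-1}\circ\Lambda$ is $C^s$ near $\nu(f_0)$. It agrees with $m\circ\nu^{-1}$ at nearby points of $\nu(\mathcal F)$, since $\nu^{-1}$ is continuous on that compact set. Join finitely many such functions by a smooth partition of unity. None of these choices involves $m$. $\square$

**Proof of Theorem 1.** *Estimation.* We prove the bound by induction on $l$, both in $\|\cdot\|_P$ and in $\|\cdot\|_n$ on $B_1$. Since $\|\Gamma(a,u)\|\le2\|S\|_P\|u\|_P$, each $\|v_l\|$ has a deterministic bound. Put $w=e^{i\langle a_l,S\rangle}$ and $u=u_l$. If $p_l=0$, replace $u$ by $y$, which leaves $\Gamma$ unchanged.

By induction $\|\hat u-u\|_n=O_p(\delta^{-1})$. Since $B_0$ and $B_1$ are independent,
$$\|\hat w-w\|_n\le\sum_j|c_{lj}|\,\|r(W_j,\cdot)\|_n=O_p(M^{-1/2}).$$
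Assumption 2 gives $\|Su\|_P\le C$. Consequently
$$\|P_n[S\hat u\hat w]-P[Suw]\|\le\|S\|_n\|\hat u-u\|_n+\|Su\|_n\|\hat w-w\|_n+\|(P_n-P)[Suw]\|=O_p(\delta^{-1}).$$
The same bound holds with $S$, $u$ or both replaced by $1$. Hence $P_n[Sz_l]=v_l+O_p(\delta^{-1})$. Also $\|z_l\|_n\le2\|\hat u\|_n=O_p(1)$. Lemma 1.2 completes the induction.

*Every separating $U$ contains $V$.* Let $u$ be a function of $S^0=\Pi_US$, and put $S^1=S-S^0$. Write $w=w_0w_1$ with $w_j=e^{i\langle a,S^j\rangle}$. By independence, the component of $\Gamma(a,u)$ orthogonal to $U$ is
$$P[S^1w_1]P[uw_0]\cdot P[w_0]P[w_1]-P[S^1w_1]P[w_0]\cdot P[uw_0]P[w_1]=0.$$
By induction every $v_l$ lies in $U$. Assumptions 4 and 5 make $\mathcal H_f$ separating, so $V\subset\mathcal H_f$.

*$V$ is separating.* By ergodicity the landmarks $A_j$ are almost surely dense in the support of $A$. Fix such a sequence. Define $\Gamma_A$ like $\Gamma$, with $A$ in place of $S$. If $u$ is a function of $A$ and $a=(a_f,a_g)$, independence gives
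$$\Gamma(a,u)=\big(Pe^{i\langle a_g,g\rangle}\big)^2\,\Gamma_A(a_f,u).$$

Let $\xi\in\mathcal H_f$ be orthogonal to $V$. Let $u$ be $m(f)$ or some $\langle v_l,A\rangle$, and let $a$ be a finite rational combination of the $S_j$. For rational $\lambda$, the real and imaginary parts of $\Gamma(\lambda a,u)$ lie in $V$, by the choice of the list. For small $\lambda$ the scalar factor in the last display is nonzero, so $\langle\xi,\Gamma_A(\lambda a_f,u)\rangle=0$. This expression is entire in $\lambda$, because $A$ is bounded. It therefore vanishes at $\lambda=1$.

The vectors $a_f$ are dense in the closed span of the support of $A$, and $\Gamma_A$ depends on its first argument only through the projection onto that span. By continuity and linearity,
$$\langle\xi,\Gamma_A(a,u)\rangle=0\quad\text{for all }a\in\mathcal H_f,\text{ if }u=m(f)\text{ or }u=\langle v,A\rangle\text{ with }v\in V. \tag{A.4}$$

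Fix $v\in V$ and put $\phi_u(t_1,t_2)=P[ue^{i\langle t_1v+t_2\xi,A\rangle}]$. Write $\phi$ when $u=1$. Equation (A.4) says that $\phi\,\partial_2\phi_u=\phi_u\,\partial_2\phi$. So near the origin $\phi_u/\phi$ does not depend on $t_2$. For $u=\langle v,A\rangle$ this ratio is $-i\,\partial_1\log\phi$, which gives the first identity below. Taking $u=m(f)$ then gives the second:
$$\phi(t_1,t_2)=\phi(t_1,0)\phi(0,t_2),\qquad\phi_m(t_1,t_2)=\phi_m(t_1,0)\phi(0,t_2).$$
All these functions are entire, so both identities hold at $(1,1)$, for every $v$ and $\xi$.

Fourier transforms determine finite signed measures on a separable Hilbert space. The first identity thus makes $\Pi_VA$ and $A-\Pi_VA$ independent. Given this, the second shows that $m(f)$ and $P[m(f)\mid\Pi_VA]$, viewed as densities with respect to the law of $A$, have the same transform. They are therefore equal almost surely. Together with Assumption 5, this shows that $V$ is separating. $\square$

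**Proof of Theorem 2.** Let $\Pi_q^0$ project onto the span of $v_1,\dots,v_q$. Let $\Pi_q^1$ project onto the first $q$ vectors of an orthonormal basis of $\mathcal H_f\cap V^\perp$, or onto all of them if there are fewer. Lemma 4, applied to $\Pi_q^0+\Pi_q^1$, gives
$$m(f)=G_0(\Pi_q^0A^0+\Pi_q^1A^1),\qquad A^0=\Pi_VA,\quad A^1=A-A^0 .$$
By Theorem 1, the left side is almost surely a function of $A^0$, and $A^1$ is independent of $A^0$. By Fubini's theorem there is a fixed $a^1$ with $m(f)=G_0(\Pi_q^0A^0+\Pi_q^1a^1)$ almost surely.

Now $\Pi_q^0A^0$ is a linear function of the bounded vector $(\langle v_l,S\rangle)_{l\le q}$. Compose with this linear map and multiply by a smooth cutoff to obtain $G$. In the polynomial case, take $q$ so large that $\Pi_q^0+\Pi_q^1=I$, let $G_0$ be the given polynomial, and omit the cutoff. $\square$

**Proof of Theorem 3.** (a) Let $\Omega_L$ be the event that the representation in Theorem 2 holds for some $q\le L$ and some $G$ with two further properties:

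- $|\langle v_l,\mu(f)\rangle|\le L$ on $\mathcal F$ for all $l\le q$;
- all Taylor polynomials of $G$ of degree $\lceil s\rceil-1$ are admissible.

Those polynomials have bounded coefficients, because $G$ has compact support. Hence $\Pr(\Omega_L)\to1$ as $L\to\infty$. The event $\Omega_L$ and the constants below depend only on $S_1,\dots,S_L$, whose law does not vary with $T$. In particular these constants are $O_p(1)$.

Fix $L$ and work on $\Omega_L$. Let $F$ be the vector $(\langle v_l,S\rangle)_{l\le L}$ clipped to $Q_0$. It is a Lipschitz function of $f$, since $v_l\in\mathcal H_f$, and clipping leaves its first $q$ coordinates unchanged. Clipping is a contraction, so $Pe^2=O_p(\delta^{-2})$ by Theorem 1. Taylor's theorem verifies the hypothesis of Lemma 2.1. Since $(L+D)^4/n=O(\log^4n/n)$, Lemma 3 gives the stated rate on $\Omega_L$. As $L$ is arbitrary, (a) follows.

(b) Define $\Omega_L$ with the polynomial $G$, required to be admissible, and use Lemma 2.2. The penalty is now $O(1/n)$.

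(c) Let $\Sigma_A=\operatorname{Cov}(A)$. After changing $\beta_0$, we may assume that $\beta$ lies in the range of $\Sigma_A$. Since $\Gamma(0,u)=\operatorname{Cov}(S,u)$, the list $(v_l)$ contains $\Sigma_A\beta,\Sigma_A^2\beta,\dots$ at deterministic positions. By the Cayley–Hamilton theorem on the range of $\Sigma_A$, finitely many of these have $\beta$ in their span. So for some fixed $L$ we have $m=\theta_0'\psi$, where $\psi=(1,\langle v_1,S\rangle,\dots,\langle v_L,S\rangle)'$ and the entries of $\theta_0$ lie in $[-L,L]$.

Let $\hat\psi=(1,\hat F')'$, let $\hat\theta$ be the fit with $D=0$, and put $\theta=\hat\theta-\theta_0$, which is bounded. By Theorem 1 and Markov's inequality, $\hat\psi-\psi$ is $O_p(\delta^{-1})$ in $\|\cdot\|_P$ and in $\|\cdot\|_n$ on $B_2$. By Lemma 1, $P_n[\eta(\hat\psi-\psi)]=O_p(n^{-1/2}\delta^{-1})$.

With $\Sigma=P\psi\psi'$, Lemma 1 also gives $P_n[\eta\Sigma^{-1/2}\psi]=O_p(n^{-1/2})$ and $(P_n-P)\Sigma^{-1/2}\psi\psi'\Sigma^{-1/2}=o_p(1)$. Apply (A.1) with $\Delta=\theta'\hat\psi$ and $b=\theta_0'(\psi-\hat\psi)$. With probability tending to one,
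$$\|\theta'\psi\|_P^2\le2\|\theta'\psi\|_n^2\le O_p(\delta^{-2})+O_p(n^{-1/2})\|\theta'\psi\|_P .$$
Thus $\|\hat m_{L0}-m\|_P=O_p(\delta^{-1})$, and Lemma 3 applies. $\square$

**Proof of Theorem 4.** *One candidate is good.* Apply Lemma 4 with an orthonormal eigenbasis of $\operatorname{Cov}(A)$. Coordinates with eigenvalue zero are almost surely constant. So $m(f)$ is a $C^s$ function of finitely many coordinates $\langle v,S\rangle$, each with $v\in\mathcal H_f$ and $\operatorname{Cov}(S)v=\lambda v$ for some $\lambda>0$. The last equation uses uncorrelatedness. The vectors $v$ do not depend on $m$, and the function has uniformly bounded norm and support.

For such a $v$, put $u_t=\langle v,S_t-P_nS\rangle$ on $B_1$. Then $P_n[Su]=\lambda v+O_p(n^{-1/2})$, and Lemma 1.2 gives
$$\|(\mathbf{JKJ}/n)u-\lambda u\|_n=O_p(\delta^{-1}).$$
With probability tending to one, $\operatorname{tr}(\mathbf{JKJ}/n)\le P_n\mathcal K(x,x)\le C$. For a large fixed $L$, all eigenvalues after the $L$th are then at most $\lambda/2$. Hence $u$ is within $O_p(\delta^{-1})$ of the span of $\mathbf U_L$.

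For large $L$ we also have $\|u\|_n/\lambda\le L$ with probability tending to one. Rounding coefficients then gives an allowed proxy $z$ with $\|z-u/\lambda\|_n=O_p(\delta^{-1})$. By Lemma 1.2, $\|\hat F_z-\langle v,S\rangle\|_P=O_p(\delta^{-1})$. Use these proxies as the first columns and set the others to zero. This candidate is determined by $B_1$, and Lemma 2.1 shows that it attains the rate uniformly in $m$.

*Selection.* There are $\exp(O(\log^3n))$ candidates, so we need exponential versions of (A.3). On each residue class modulo $h$, the variable $\exp(\lambda\sum\eta\Delta_k-R\lambda^2\sum\Delta_k^2)$ has mean at most one. Taking $\lambda=\pm1/(4R)$ shows that the first inequality in (A.3) fails with probability at most $Ce^{-b/C}$.

For the second, split $B_3$ into residue classes modulo $j_T=\lceil\log^2T\rceil$. Each class is within total variation distance $(n/j_T)\beta_{\rm mix}(j_T)$ of an independent sample. For $n'$ independent copies of $\chi\in[0,1]$, the bound $Pe^{-\chi}\le e^{-P\chi/2}$ gives $\Pr(n'P\chi>2\sum\chi+2b')\le e^{-b'}$. Take $b'=\log^4n$, use a union bound over the candidates within each class, and sum over the classes.

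So (A.3) holds for all candidates with $b=C\log^6n$, with probability tending to one. The comparison in Lemma 3, without the penalty, costs $O(\log^6n/n)$, which is negligible. $\square$

**Proof of Theorem 5.** Take $N=M$, the kernel $x'\tilde x/M$, $g=0$, and $x_t=\Phi f_t+e_t$ with $\Phi'\Phi=MI$. Let $f_t$ be uniform on $[0,1]^d$, let all errors be standard normal, and let everything be independent. Assumptions 1–5 hold for every $C^s$ link. After passing to a subsequence, the first claim reduces to case 1 or 2 below, and the second claim to case 1 or 3.

*Case 1: $\epsilon_T\sqrt M\to0$.* Let $m(f)$ be the first coordinate of $f$. Given the data, $m(f_T)$ has a normal law with variance $1/M$, truncated to $[0,1]$. With probability tending to one its center lies in $[0,1]$, and then its density is at most $C\sqrt M$. So for every $H$, the probability that the error is at most $H\epsilon_T$ tends to zero.

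*Case 2: $\epsilon_TT^{s/(2s+d)}\to0$.* We superpose perturbations at many scales, as in Antos, Györfi and Kohler (2000). Choose $T_j\uparrow\infty$ with $\epsilon_{T_j}\le4^{-j}b_j^s$, where $b_j=1/\lceil T_j^{1/(2s+d)}\rceil$. Divide $[0,1]^d$ into cubes $Q$ of side $b_j$. Let $\psi_Q\in[0,1]$ be a rescaled copy of one smooth bump, supported inside $Q$ and equal to one on the concentric cube of half the side. With independent random signs $\xi_{jQ}$, put
$$m=\sum_j2^{-j}b_j^s\sum_Q\xi_{jQ}\psi_Q .$$
Every realization is $C^s$.

At $T=T_j$, reveal all the factors, and all signs except that of the level-$j$ cube containing $f_T$. The two remaining laws of the data have expected Kullback–Leibler divergence at most $2\cdot4^{-j}T_jb_j^{2s+d}\to0$. With probability at least $2^{-d}$ we have $\psi_Q(f_T)=1$. By Pinsker's inequality, the error is at least $2^{-j}b_j^s\ge2^j\epsilon_{T_j}$ with probability at least $2^{-d-1}-o(1)$, on average over the signs. By the reverse Fatou lemma, some fixed choice of signs makes the upper limit of these probabilities positive.

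*Case 3: $\epsilon_T\sqrt T\to0$.* Add a standard normal intercept $\beta_0$ to the link of case 1 and reveal the factors. The posterior density of $m(f_T)$ is at most $\sqrt{T+1}$. Choose $H_T\to\infty$ with $H_T\epsilon_T\sqrt T\to0$. On average over $\beta_0$, the probability of an error at most $H_T\epsilon_T$ tends to zero. By Fatou's lemma, its lower limit is zero for some fixed $\beta_0$. $\square$

**Proof of Theorem 6.** The link is a series of Chebyshev polynomials. On $[-1,1]$, the $k$th derivative of the one of degree $8^j$ is at most $8^{2jk}$ in modulus, by Markov's inequality for polynomials. So $m$ is infinitely differentiable there and extends smoothly to $\mathbb R$. The last claim follows from Theorem 3(a) and the third example of Section 2.

Now let $\mathbf K$ be the training kernel matrix and $Z$ the proxy matrix. The forecast of Jat and Padha is a constant plus $\sum_{t<T}\alpha_t\mathcal K_\sigma(x_T,x_t)$, where
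$$\alpha=\mathbf JZ(Z'\mathbf{JKJKJ}Z)^{-1}Z'\mathbf{JKJ}y .$$
Here $\mathbf J\alpha=\alpha$, and $\mathbf{JK}\alpha$ is an orthogonal projection of $y$. Hence $\alpha'\mathbf K\alpha\le\|\alpha\|\|y\|$, and $\|\alpha\|\le\|y\|/\lambda_{\min}(\mathbf K)$.

*Step 1: the coefficients.* Let $\nu_t$ be the part of $e_t/\sqrt N$ orthogonal to the vector of ones, and put $\mathbf H_{tt'}=\nu_t'\nu_{t'}$. Each entry of $\mathbf H-I$ exceeds $1/4$ in modulus with probability at most $Ce^{-N/C}$. So with probability tending to one, none does for $t,t'\le T$, and $\|y\|\le T$. We work on this event, which does not involve $f_T$. Put
$$p=\lceil\log T\rceil+1,\qquad\gamma=N/\sigma^2,\qquad\gamma_0=\min\{\gamma,p\},\qquad Y=\sqrt{p/\gamma_0}\ge1 .$$

The matrix $\mathbf K$ is the entrywise product of $\mathbf K_0=(e^{-\gamma_0\|\nu_t-\nu_{t'}\|^2/2})$ and a positive semidefinite matrix with unit diagonal. By Schur's product theorem, $\lambda_{\min}(\mathbf K)\ge\lambda_{\min}(\mathbf K_0)$. Expand $e^{\gamma_0\mathbf H_{tt'}}$ in entrywise powers of $\mathbf H$, all positive semidefinite, and keep only the $p$th. By diagonal dominance, that power has smallest eigenvalue at least $(3/4)^p-T4^{-p}\ge(3/4)^p/2$. Therefore
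$$\lambda_{\min}(\mathbf K)\ge\tfrac12e^{-5\gamma_0/4}\Big(\frac{3\gamma_0}{4p}\Big)^p\ge e^{-3p}Y^{-2p},\qquad\sum_t|\alpha_t|\le T^{3/2}e^{3p}Y^{2p}.$$

*Step 2: the forecast is nearly a polynomial.* Fix everything except $f=f_T$. With bars denoting cross-sectional means,
$$\mathcal K_\sigma(x_T,x_t)=\exp\{-\gamma\|\nu_T-\nu_t\|^2/2-\gamma(f+\bar e_T-\bar x_t)^2/2\}.$$
Since $\|\nu_T-\nu_t\|^2\ge1$, this entire function of $f$ has modulus at most $e^{\gamma(Y^2-1)/2}\le e^{p/2}$ on the strip $|\operatorname{Im}f|\le Y$.

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. Then on $[-1,1]$ it is within $2B\varrho^{-q}/(\varrho-1)$ of its Chebyshev truncation of degree $q$.

Our strip contains the ellipse with $\varrho=2Y$. Take $q=9p$. On $[-1,1]$ the forecast is then within
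$$2T^{3/2}e^{7p/2}Y^{2p}(2Y)^{-9p}\le2e^{5p}2^{-9p}\le1/T$$
of a real polynomial $\pi_0(f)$ of degree at most $9p$, whose coefficients do not involve $f_T$.

*Step 3: no such polynomial is close to $m$.* Let $j$ be the least integer with $8^{j-1}\ge9p$, and put $b=8^{-j^2}$. The terms of (4.1) after the $j$th sum to at most $b/4$ in modulus. Up to them,
$$m(\cos\vartheta)-\pi_0(\cos\vartheta)=b\cos(8^j\vartheta)-\pi_1(\cos\vartheta),$$
where $\pi_1$ is a polynomial of degree at most $8^{j-1}$.

Divide $[0,\pi]$ into $8^j$ equal intervals. The function $\pi_1(\cos\vartheta)$ changes sign in at most one eighth of them. On one third of each remaining interval, $|\cos(8^j\vartheta)|\ge1/2$ and $\cos(8^j\vartheta)\,\pi_1(\cos\vartheta)\le0$. Thus, with conditional probability at least $7/24$, the forecast error is at least $b/4-1/T$.

Finally, $j=\log\log T/\log8+O(1)$. Since $\log8>1$, we have $b/4-1/T\ge e^{-(\log\log T)^2}$ for large $T$. $\square$
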